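# Unreliable Neural Nets with Superlinear VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feedforward net of linear threshold gates with $w$ edges can have VC-dimension $\Omega(w\log w)$. We ask whether this remains true if every gate errs independently with a constant probability. Repeating gates does not answer the question, since it costs the same factor $\log w$. We show that unreliable gates nevertheless achieve the optimal order $w\log w$, for every error probability below $1/2$. Their VC-dimension can be superlinear already in depth 3, but it is $O(w)$ in depth 2. If the edges err as well, the VC-dimension is $O(w)$ for every depth and for arbitrary real weights. The lower bound rests on a method for storing $\Omega(k\log k)$ bits in $k$ integers, so that any stored bit can be retrieved from one noisy comparison with each integer.

&nbsp;

The VC-dimension of a net of linear threshold gates with $w$ edges is $O(w\log w)$ ([C], [BH]). Maass [M] proved that nets of depth 3 with boolean inputs attain this bound. Thus a weight can hold $\Omega(\log w)$ "program-bits", and a net can have a much larger VC-dimension than all of its gates together. Sakurai [Sa] obtained the same order in depth 2 with real inputs, and it was later reached with an OR as output gate [CMK].

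In the construction of [M], the output is decided by a few exceptional gates on the first hidden layer. If one percent of the gates on that layer give a wrong answer, the exceptional ones can no longer be recognized. The classical remedy for unreliable gates ([N], [DO]) increases the size of a circuit by a logarithmic factor, and for some functions this is unavoidable [GG]. Here that factor would cancel the entire gain. So it is natural to ask whether superlinear VC-dimension requires perfect components.

We show that the answer depends on which components fail. Unreliable gates cost only a constant factor. If the edges are unreliable too, then the linear upper bound that was refuted in [M] becomes true.

The closest earlier results are of two kinds. Pippenger [Pi] showed, with the help of error-correcting codes, that almost all boolean functions can be computed by noisy circuits of bounded fan-in with constant redundancy. There the function is stored in the wiring. A fixed net of bounded fan-in with boolean inputs holds only $O(w)$ bits. Upper bounds for nets with *analog* noise were proved by Maass and Orponen [MO] and by Fathollah Pour and Ashtiani ([FA 22], [FA 23]). The latter bounds allow arbitrary weights, but they retain a logarithmic factor in the size of the net.

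A *neural net* $\mathcal N$ is here an acyclic network of linear threshold gates with one output gate. Every gate has at least one incoming edge. The *depth* of $\mathcal N$ is the length of a longest path from an input node to the output gate. The net is *layered* if edges connect only successive levels. We fix constants
$$0<\varepsilon<\delta<\tfrac12 .$$
All implicit constants depend at most on $\varepsilon$ and $\delta$. Logarithms have base 2, $H$ is the binary entropy function, and $[E]\in\{0,1\}$ is the truth value of $E$.

A net has *unreliable gates* if the output of each gate is negated, independently, with probability $\varepsilon$. It *reliably shatters* a set $S$ of inputs if for every $F:S\to\{0,1\}$ there are weights such that, for each $x\in S$, the output equals $F(x)$ with probability at least $1-\delta$. We write $\mathrm{VC}_{\rm gate}(\mathcal N)$ for the largest size of such a set. The condition $\delta>\varepsilon$ leaves room for the error of the output gate.

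For boolean inputs we define $\mathrm{VC}_{\rm edge}(\mathcal N)$ in the same way, except that *in addition* each edge independently negates the bit that it carries with probability $\varepsilon$.

We use Sauer's lemma throughout: a class of VC-dimension at most $D$ induces at most $(m+1)^D$ functions on $m$ points, and at most $(em/D)^D$ if $m\ge D$. A threshold gate with $r$ inputs has VC-dimension $r+1$.

Unreliable gates cannot exceed the classical upper bound. On a finite set the negation of a threshold gate is again a threshold gate. Hence, by averaging over the faults, every $F$ on a reliably shattered set of size $m$ lies within Hamming distance $\delta m$ of a function of the noiseless net. So there are at least $2^{(1-H(\delta))m}$ such functions, and Sauer's lemma gives $\mathrm{VC}_{\rm gate}(\mathcal N)=O(w\log w)$.

**Theorem 1:** *For all sufficiently large $w$ and every $d\ge3$ there is a layered neural net $\mathcal N$ with boolean inputs, at most $w$ edges and depth at most $d$ such that*
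$$\mathrm{VC}_{\rm gate}(\mathcal N)=\Omega\bigl(w\cdot\min\{\log w,\ d\log\log w\}\bigr).$$
*In particular, the optimal order $w\log w$ is attained in depth $O(\log w/\log\log w)$.*

The condition $d\geq 3$ is not needed for noiseless nets with real inputs [Sa]. With unreliable gates it is necessary.

**Theorem 2:** *Every neural net $\mathcal N$ of depth at most 2 with $w$ edges satisfies $\mathrm{VC}_{\rm gate}(\mathcal N)=O(w)$, even for real inputs.*

**Theorem 3:** *Every neural net $\mathcal N$ with $w$ edges, of any depth, satisfies $\mathrm{VC}_{\rm edge}(\mathcal N)=O(w)$.*

Both linear bounds are attained by a single gate. Write bits as $\pm1$, let $S$ consist of rows of a Hadamard matrix of order $w$, and use the weight vector $\sum_{x\in S}F(x)x$. With unreliable edges, the weighted sum at $x$ has mean $(1-2\varepsilon)wF(x)$ and variance at most $w|S|$. By Chebyshev's inequality one may take $|S|=\lfloor(\delta-\varepsilon)(1-2\varepsilon)^2w\rfloor$.

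We leave open whether unreliable gates can attain $w\log w$ in constant depth. We also do not treat the model in which the input nodes err but the edges do not.

Theorem 1 will be derived from the following statement about integers and comparisons.

**Theorem 4:** *For every $L\ge1$ there are a number $k=2^{\Theta(L)}$, a set $P$ of $\Omega(kL)$ addresses, integers $y_{i,\alpha}$ ($1\le i\le k$, $\alpha\in P$) and functions $D_\alpha:\{0,1\}^k\to\{0,1\}$ with the following properties. All implicit constants are absolute.*

*(a) For every $f:P\to\{0,1\}$ there are $\theta_1,\dots,\theta_k\in\{0,\dots,2^L-1\}$ such that, for all $\alpha\in P$ and $0<p\le1/64$, the following holds. If $b_1,\dots,b_k$ are independent bits and each $b_i$ differs from $[\theta_i\ge y_{i,\alpha}]$ with probability at most $p/2$, then $D_\alpha(b)=f(\alpha)$ with probability at least $1-p$.*

*(b) For every integer $t\ge1$, each $D_\alpha$ has an AND/OR circuit (with unbounded fan-in and negations on edges) of depth $O(1+L/t)$ and size $2^{O(L)+2^{O(t)}}$.*

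**Proof of Theorem 4:** We first explain how a single butterfly network stores $L2^{L-1}$ bits in $2^L$ integers. The use of permutations as programs comes from [M]. The dyadic structure is akin to the construction of Pach and Tardos [PT] that underlies [CMK].

A *switch* is a word $s\in\{0,1,*\}^L$ with exactly one $*$. The position of the $*$ is its *level*. A *setting* $a$ assigns a bit to every switch. It defines a permutation $\pi_a$ of $\{0,1\}^L$ by
$$\pi_a(v)_l=v_l\oplus a\bigl(\pi_a(v)_{<l}\,*\,v_{>l}\bigr),\qquad l=1,\dots,L .$$
We read $\pi_a(v)$ as an integer whose first bit is the most significant.

Let $s$ have level $l$. We define its *source* $v\in\{0,1\}^L$ by tracing backwards. Put $v_{>l}=s_{>l}$ and $v_l=0$, and for $j=1,\dots,l-1$ put
$$s^{(j)}=s_{<l-j}\,*\,v_{>l-j},\qquad v_{l-j}=s_{l-j}\oplus a(s^{(j)}).\tag{1}$$
Induction on the position shows that $\pi_a(v)_{<l}=s_{<l}$ and $\pi_a(v)_l=a(s)$. Hence
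$$a(s)=[\pi_a(v)\ge y(s)],\qquad\text{where } y(s)=s_{<l}10\cdots0.\tag{2}$$
Whatever the setting, $s^{(j)}$ belongs to the set $K_j(s)$ of the $2^j$ switches of level $l-j$ that agree with $s$ outside the positions $l-j,\dots,l$.

Thus one comparison reveals $a(s)$, provided that we know the settings on the lower levels. We cannot obtain these from the same butterfly, since all of its integers are compared with $y(s)$. Instead we recover them from *other* butterflies, which are tied to this one by a code and are read recursively in the same way. The code must have constant rate, and the errors in the $l-1$ steps of (1) must have a small sum.

We use the iterated product code of Elias [E]. Let $Z_i=\mathbf F_2^{\,i+1}$. The extended Hamming code on $Z_i$ consists of all $c:Z_i\to\mathbf F_2$ with $\sum_z c(z)=0$ and $\sum_z c(z)z=0$. It has codimension $i+2$ and distance 4, and it is invariant under translations.

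Let $i(j)$ be the least $i\ge1$ with $2^{2^i}\ge4j^2$, and put $Z=Z_1\oplus\dots\oplus Z_{i(L)}$. Let $\mathcal C$ consist of the functions $Z\to\mathbf F_2$ whose restriction to each coset of each $Z_i$ is an extended Hamming codeword. This linear code is invariant under translations, and its rate is at least
$$c_0=\prod_{i\ge1}\bigl(1-(i+2)2^{-i-1}\bigr)>0 .$$
Since $i(j)\le\log\log(4j^2)+1$, there is an absolute constant $A\geq1$ with $|Z_1\oplus\dots\oplus Z_{i(j)}|\le Aj$.

Let $R_i\subseteq Z$ be the set of elements whose first $i$ components are nonzero and whose other components are zero. Suppose that for some $c\in\mathcal C$ we have independent estimates of the bits $c(z)$, $z\in R_i$, each wrong with probability at most $p$. We claim that a fixed function $\mathrm{dec}_i$ of these estimates equals $c(0)$, except with probability at most
$$p_i=2^{-2i-5}(32p)^{2^i}.$$
This is trivial for $R_0=\{0\}$. For $i\ge1$, the set $R_i$ is the disjoint union of the translates $z+R_{i-1}$ with $0\ne z\in Z_i$. We estimate these bits $c(z)$ by $\mathrm{dec}_{i-1}$, correct one error, and take the parity. This fails only if at least two estimates are wrong, which has probability at most $2^{2i+1}p_{i-1}^2=p_i$. The claim follows. Since $32p\le\frac12$, we obtain
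$$p_{i(j)}\le 2^{-7}(32p)^2\,2^{2-2^{i(j)}}\le 8p^2/j^2.\tag{3}$$

We now take one butterfly for each element $\beta$ of a vector space $V$ over $\mathbf F_2$, and one linear map $\varphi_s:Z\to V$ for each switch $s$. A *cell* is a pair $(\beta,s)$. The *tree* of a cell $(\beta,s)$ of level $l$ has this cell as its root. Below the root hang the trees of the cells
$$(\beta+\varphi_{s'}(z),\,s'),\qquad 1\le j<l,\quad s'\in K_j(s),\quad z\in R_{i(j)} .$$
The number $T_l$ of its nodes satisfies $T_l\le1+\sum_{j<l}2^jAj\,T_{l-j}$. By induction, $T_l\le B^l$ for $B=16A$.

We want every $\varphi_s$ to be injective, and the nodes of each tree to lie in pairwise different butterflies. Choose the linear maps $\varphi_s$ independently and uniformly. A node in the tree of $(\beta,s)$ lies in the butterfly $\beta+\varphi_{s_1}(z_1)+\dots+\varphi_{s_r}(z_r)$, where $(s_1,z_1),\dots,(s_r,z_r)$ describes the path to that node. Along the path the levels strictly decrease, and all $z_i$ are nonzero.

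Hence the difference between the butterflies of two distinct nodes has the form $\sum_{s'}\varphi_{s'}(z_{s'})$ with some $z_{s'}\neq0$. It is uniform in $V$ and does not depend on $\beta$. So our requirements fail with probability at most $L2^{L-1}(B^{2L}+AL)/|V|$. We fix a space $V$ of size $2^{O(L)}$ and maps that satisfy them.

Call an assignment $a$ of bits to all cells *admissible* if $z\mapsto a(\beta+\varphi_s(z),s)$ belongs to $\mathcal C$ for all $\beta$ and $s$. The admissible assignments form a direct sum of copies of $\mathcal C$, one for each $s$ and each coset of $\varphi_s(Z)$. This space has dimension at least $c_0kL/2$, where $k=|V|2^L$. Hence there is a set $P$ of at least $c_0kL/2$ cells such that every $f:P\to\{0,1\}$ extends to an admissible $a$.

We index the $k$ integers by $V\times\{0,1\}^L$ and store $f$ as
$$\theta_{(\beta,v)}=\pi_{a(\beta,\cdot)}(v).$$
For $\alpha\in P$ we put $y_{(\beta,v),\alpha}=y(s)$ if $(\beta,s)$ is a node of the tree of $\alpha$. For each $\beta$ there is at most one such node. If there is none, we put $y_{(\beta,v),\alpha}=0$.

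The function $D_\alpha$ computes an estimate of $a$ at every node of the tree of $\alpha$, starting at the leaves, and returns the estimate at the root. At a node $(\beta,s)$ it first guesses $a(\beta,s')$ for every $j$ and every $s'\in K_j(s)$, by applying $\mathrm{dec}_{i(j)}$ to the estimates of the corresponding children. It then runs (1) with these guesses and obtains a word $\hat v$. The estimate of the node is $b_{(\beta,\hat v)}$.

We show by induction that each estimate is wrong with probability at most $p$. The estimates of different children depend on disjoint sets of butterflies, so they are independent and (3) applies. If the guesses for the true switches $s^{(1)},\dots,s^{(l-1)}$ are correct, then $\hat v$ is the true source $v$. If $b_{(\beta,v)}$ is correct as well, then the estimate is correct by (2). The error probability is therefore at most
$$\frac p2+\sum_{j\ge1}\frac{8p^2}{j^2}\le\frac p2+16p^2\le p .$$
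This proves (a).

For (b), note that the computation at a single node has a circuit of constant depth and size $2^{O(L)}$. Indeed, each $\mathrm{dec}_{i(j)}$ has at most $AL$ arguments and can be written in disjunctive normal form. The estimate is then an OR, over the candidates for $\hat v$, of an AND that checks (1) and the bit $b_{(\beta,\hat v)}$.

Divide the levels into bands of at most $t$ consecutive levels, using $\lceil L/t\rceil$ bands. Suppose that all estimates in the lower bands have been computed. A node and its descendants in the current band number at most $B^t$, by the recursion for $T_l$. Exactly one assignment of bits to these nodes is consistent with the computation at each of them. We test all of the at most $2^{B^t}$ assignments in parallel. Thus each band takes constant depth and size $2^{O(L)+B^t}$. ∎

**Proof of Theorem 1:** Put $p=\min\{1/64,(\delta-\varepsilon)/2\}$. Choose an odd constant $R$ such that the majority of $R$ unreliable copies of a gate is wrong with probability at most $p/2$. We apply Theorem 4 with a parameter $L$ that will be chosen below.

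The net has input nodes $x_\alpha$ for $\alpha\in P$ and $x'_q$ for $1\le q\le n$. Let $S$ consist of the $n|P|$ inputs $e_\alpha e_q$ that have exactly one 1 in each of these two parts. Given $F:S\to\{0,1\}$, let $\theta_{1,q},\dots,\theta_{k,q}$ be the integers that store the function $\alpha\mapsto F(e_\alpha e_q)$. For each $i\le k$, level 1 contains $R$ copies of the gate
$$\Bigl[\ \sum_q\theta_{i,q}\,x'_q\ \ge\ \sum_\alpha y_{i,\alpha}\,x_\alpha\Bigr].$$
The $\theta_{i,q}$ are the only weights that depend on $F$. Let $b_i$ be the majority of the actual outputs of these $R$ copies. On each input from $S$, the value
$$\Phi=\bigvee_{\alpha\in P}\bigl(x_\alpha\wedge D_\alpha(b)\bigr)$$
agrees with $F$ with probability at least $1-p$.

It remains to compute $\Phi$ with unreliable gates. This can be done wastefully, because $\Phi$ does not depend on $n$. We use bundles of gates, in the manner of [N] and [HMPST].

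Take an AND/OR circuit that computes $\Phi$ from the $x_\alpha$ and the $Rk$ actual outputs, and insert dummy gates so that the whole net is layered. Let $M$ be the number of nodes of this circuit, including its inputs. Write each of its gates as a threshold gate with weights $\pm1$ and a half-integer threshold. Replace each of these gates, except the output gate, by a bundle of $Q=\lceil M^3/(p(1-2\varepsilon)^2)\rceil$ copies. Wherever the value of such a gate was used, use instead the affine expression
$$\frac{(\text{mean output of its bundle})-\varepsilon}{1-2\varepsilon}.$$

By Chebyshev's inequality, with probability at least $1-p$ the fraction of faulty gates in every bundle differs from $\varepsilon$ by less than $(1-2\varepsilon)/(2M)$. In that case induction on the level shows that each of these expressions is within less than $1/(2M)$ of the correct bit, and that every weighted sum lies on the correct side of its threshold. Including the fault of the output gate, the net errs with probability at most $2p+\varepsilon\le\delta$. So it reliably shatters $S$. It has $Rkn+O(M^8)$ edges.

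If $M\le w^{1/10}$, we may take $n=\lfloor w/(2Rk)\rfloor$. For large $w$ the net then has at most $w$ edges, and
$$|S|=n|P|=\Omega(wL).$$

Let $\gamma>0$ be a small constant. For depth 3, take $L=\lfloor\gamma\log\log w\rfloor$, so that $Rk\le\sqrt{\log w}$. Then $\Phi$ is an OR of at most $|P|2^{Rk}$ conjunctions, and $M=w^{o(1)}$. This proves the theorem for all $d$ up to any fixed constant $d_0$.

For $d>d_0$ we use Theorem 4(b) with
$$t=\lfloor\gamma\log\log w\rfloor,\qquad L=\lfloor\gamma\min\{\log w,\,dt\}\rfloor .$$
If $\gamma$ is small enough and $d_0$ is large enough, then $M\le w^{1/10}$ and the depth $O(1+\gamma d)$ is at most $d$. ∎

For the upper bounds we write bits as $\pm1$, with $\operatorname{sgn}(0)=1$. Put $\rho=1-2\varepsilon$ and $\tau=\sqrt{1-\rho^2}$. A *noisy copy* $z$ of $y\in\{\pm1\}^r$ arises by negating each coordinate independently with probability $\varepsilon$. The letter $N$ denotes an independent standard normal variable.

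Both upper bounds separate the largest weights of a gate from the others, as in [Se]. We use two classical inequalities for independent real random variables $X_1,\dots,X_h$ (see [Pe]).

* *Berry–Esseen:* If the $X_j$ are centered, $|X_j|\le\lambda$, and their sum has variance $v^2>0$, then the distribution functions of the sum and of $vN$ differ by $O(\lambda/v)$.
* *Kolmogorov–Rogozin:* If no $X_j$ lies in an interval of length $\lambda$ with probability greater than $1-\varepsilon$, then their sum lies in any such interval with probability $O(1/\sqrt{\varepsilon h})$.

**Lemma:** *Let $|a_1|\ge\dots\ge|a_r|$, $1\le h\le r$ and $\sigma^2=\sum_{j>h}a_j^2$. Let $z$ be a noisy copy of $y$. Then for every real $a_0$,*
$$\mathbf E\operatorname{sgn}\Bigl(a_0+\sum_{j\le r}a_jz_j\Bigr)=\mathbf E\operatorname{sgn}\Bigl(a_0+\sum_{j\le h}a_jz_j+\rho\sum_{j>h}a_jy_j+\sigma\tau N\Bigr)+O(h^{-1/4}).$$

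**Proof:** We may assume $\sigma>0$. The right side replaces $X=\sum_{j>h}a_j(z_j-\rho y_j)$ by $\sigma\tau N$. The terms of $X$ are centered and bounded by $2|a_h|$, and $X$ has variance $\sigma^2\tau^2$. If $\sigma\ge h^{1/4}|a_h|$, the claim follows from the Berry–Esseen inequality.

Otherwise we condition on $X$ and $N$. The two signs differ only if $\sum_{j\le h}a_jz_j$ lies in a certain interval of length $|X-\sigma\tau N|$. By the Kolmogorov–Rogozin inequality with $\lambda=|a_h|$, the overall probability of this event is
$$O(h^{-1/2})\cdot\bigl(1+\mathbf E|X-\sigma\tau N|/|a_h|\bigr)=O(h^{-1/4}).\qquad∎$$

**Proof of Theorem 2:** Let $S$ be reliably shattered, with $m=|S|\ge3w$. Put $\gamma=1-2\delta$, and fix $F:S\to\{\pm1\}$ together with weights for it. Let $y_i(x)$ be the noiseless value of the $i$-th hidden gate, and let $\xi_i=-1$ if that gate is faulty and $\xi_i=1$ otherwise. The output gate forms the sum $\ell(x)+\sum_ia_i\xi_iy_i(x)$. Here the affine function $\ell$ accounts for its bias and its edges from input nodes.

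Choose a constant $h$ for which the error in the Lemma is at most $\gamma/2$. Let $I$ be the set of the $h$ hidden gates with the largest $|a_i|$, or of all hidden gates if there are fewer. Put $\sigma^2=\sum_{i\notin I}a_i^2$ and $u(x)=(\rho/\sigma)\sum_{i\notin I}a_iy_i(x)$, with $u=0$ if $\sigma=0$. Reliability and the Lemma give
$$F(x)\cdot\mathbf E\operatorname{sgn}\Bigl(\ell(x)+\sum_{i\in I}a_i\xi_iy_i(x)+\sigma\bigl(u(x)+\tau N\bigr)\Bigr)\ge\frac\gamma2\qquad\text{for all }x\in S.\tag{4}$$
A change of $u(x)$ by $\Delta$ changes the left side by at most $|\Delta|/\tau$.

Let $U\subseteq\mathbf R^S$ consist of all vectors $\sum_ic_iy_i$, where $\sum_i c_i^2\le1$ and $y_i$ is any function that the $i$-th hidden gate can compute. This set does not depend on $F$, and it contains $u$. Let $g$ be a standard normal vector in $\mathbf R^S$. We use two standard facts (see [V]).

* By Dudley's bound and Gaussian concentration, a class of $\pm1$-vectors of VC-dimension at most $D\geq1$ satisfies $\mathbf E\sup_y\langle g,y\rangle^2=O(Dm)$.
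* By Sudakov's inequality, a set $U$ with $\mathbf E\sup_{u\in U}\langle g,u\rangle=W$ is covered by $2^{O(W^2/\eta^2)}$ Euclidean balls of radius $\eta$.

The VC-dimensions of the hidden gates sum to at most $w$. So the first fact and the Cauchy–Schwarz inequality give $W=O(\sqrt{wm})$. By the second fact, $U$ is covered by $2^{O(w)}$ balls of radius $\gamma\tau\sqrt m/4$.

Replace $u$ in (4) by the center $u'$ of a ball that contains it. The average of the left side over $x\in S$ remains at least $\gamma/4$. Now fix values of $\xi$ and $N$ for which the average is still at least $\gamma/4$. Then $F$ agrees on at least $(\frac12+\frac\gamma8)m$ points with a threshold function whose arguments are $u'$, the $y_i$ with $i\in I$, and the inputs read by the output gate.

Such a function is specified by $u'$, by $I$, and by at most $h+1$ threshold functions of at most $w+1$ arguments each. There are therefore at most $2^{O(w)}(em/3w)^{3w(h+1)}$ of them on $S$. By Hoeffding's inequality, each of them agrees this well with at most a fraction $e^{-\gamma^2m/32}$ of all $F$. Hence $m=O(w\log(em/3w))$, which implies $m=O(w)$. ∎

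In a deep net one cannot afford a constant approximation error at every gate. We therefore derive Theorem 3 from an *exact* simulation of a gate with unreliable edges.

For $f:\{\pm1\}^r\to\{\pm1\}$ let $Tf(y)=\mathbf Ef(z)$, where $z$ is a noisy copy of $y$. If a gate is set to compute $f$, and both the gate and its edges are unreliable, then its expected output is $\rho\,Tf(y)$. We write $\mathrm{KL}(G\|\mu)$ for the relative entropy of the law of $G$ with respect to $\mu$.

**Theorem 5:** *For every $r\geq1$ there is a probability distribution $\mu_r$ on the functions $\{\pm1\}^r\to[-1,1]$ with the following property. For every threshold function $f$ of $r$ variables there is a random function $G:\{\pm1\}^r\to[-1,1]$ such that*
$$\mathbf E\,G(y)=\rho\,Tf(y)\ \text{ for all }y,\qquad \mathrm{KL}(G\|\mu_r)=O(r).$$

**Proof of Theorem 5:** For $r$ bounded by a constant, take $G=\rho Tf$ and let $\mu_r$ be uniform on these finitely many functions. So assume that $r$ is large. Fix one representation $f(z)=\operatorname{sgn}(a_0+\sum_j a_jz_j)$ for each threshold function. We construct a cheap approximation of $Tf$ and a sequence of expensive ones, and then combine them.

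*The cheap approximation.* This step uses a Gaussian perturbation of the weights, as in [LS]. Let $I$ index the $h=\lfloor\sqrt r\rfloor$ weights $a_j$ ($j\geq1$) of largest absolute value. Let $J$ index the others, and put $\sigma=\|a_J\|_2$. Let $u\in\mathbf R^J$ be a normal vector with mean $\rho a_J/\sigma$ (mean 0 if $\sigma=0$) and independent coordinates of variance $\tau^2/|J|$. Then $\sigma\langle u,y_J\rangle$ has the same law as $\rho\langle a_J,y_J\rangle+\sigma\tau N$.

Let $\Gamma$ be the set of multiples of $1/r$ in $[-r,r]$, and let $\operatorname{rd}(t)$ be a point of $\Gamma$ nearest to $t$. Define
$$\psi(z_I,t)=\operatorname{sgn}\Bigl(a_0+\sum_{j\in I}a_jz_j+\sigma t\Bigr),\qquad g(y)=\mathbf E_z\,\psi\bigl(z_I,\operatorname{rd}\langle u,y_J\rangle\bigr).$$
For fixed $z_I$, rounding changes the value of $\psi$ only if $|\langle u,y_J\rangle|>r$, or if $\langle u,y_J\rangle$ is within $1/r$ of the jump of $\psi(z_I,\cdot)$. This normal variable has variance $\tau^2$ and a mean of absolute value at most $\sqrt r$. So both events have probability $O(1/r)$, and the Lemma yields
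$$\|\mathbf Eg-Tf\|_\infty\le Cr^{-1/8}\tag{5}$$
for a constant $C$.

The function $g$ is determined by $I$, by $u$, and by the restriction of $\psi$ to $\{\pm1\}^h\times\Gamma$. There are at most $2^r$ sets $I$, and at most $(2^h|\Gamma|+1)^{h+2}=2^{O(r)}$ such restrictions. Let $\mu'$ be the law of $g$ when these two are chosen uniformly and $u$ has mean 0. Moving the mean of $u$ costs relative entropy $O(\rho^2|J|/\tau^2)$. Therefore $\mathrm{KL}(g\|\mu')=O(r)$, and $\mu'$ does not depend on $f$.

*The expensive approximations.* For each integer $s\ge\log r$ we construct a threshold function $f_s$, from a family of size $2^{O(rs)}$ that does not depend on $f$, such that
$$\|Tf-Tf_s\|_\infty\le2(1-\varepsilon)^s.\tag{6}$$
We select a dissociated set of weights greedily, as in inverse Littlewood–Offord theory [TV]. Put $\Sigma_0=\{0\}$. For $t=1,\dots,s$ choose $j_t\in\{1,\dots,r\}$ so that the distance $\lambda_t$ from $a_{j_t}$ to $\Sigma_{t-1}$ is maximal, and put $\Sigma_t=\Sigma_{t-1}+\{0,\pm a_{j_t}\}$. The $\lambda_t$ do not increase. With $\lambda=\lambda_s$, every weight has the form
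$$a_j=\sum_{t<s}c_{j,t}\,a_{j_t}+a'_j,\qquad c_{j,t}\in\{0,\pm1\},\quad|a'_j|\le\lambda .$$

Obtain $f_s$ by rounding each $a'_j$ to a nearest multiple of $\lambda/r$. Then $f_s$ is a threshold function of $s$ integer linear forms. Of these, $s-1$ have coefficients in $\{0,\pm1\}$, and one has coefficients in $\{-r,\dots,r\}$. The number of such functions is at most
$$\bigl(3^{s-1}(2r+1)\bigr)^r(2^r+1)^{s+1}=2^{O(rs)}.$$

If $\lambda=0$, then $f_s=f$. Otherwise the indices $j_t$ are distinct. Moreover, any two of the $2^s$ sums $\sum_{t\le s}\pm a_{j_t}$ are at least $2\lambda$ apart, as one sees from the last position at which their signs differ. Now $f(z)\ne f_s(z)$ requires $|a_0+\sum_ja_jz_j|\le\lambda/2$. Given all other coordinates of $z$, this holds for at most one value of $(z_{j_1},\dots,z_{j_s})$. In a noisy copy of any $y$, that value has probability at most $(1-\varepsilon)^s$. This proves (6).

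*Removing the error.* We sample one term of a telescoping series, a device known from unbiased simulation [RG]. Let $s_0$ be the least integer with $(1-\varepsilon)^{s_0}\le1/r$, so that $\log r\le s_0=O(\log r)$. Let $g$ be the cheap approximation that belongs to $f_{s_0}$, and put
$$\Delta_{s_0}=Tf_{s_0}-\mathbf Eg,\qquad\Delta_s=Tf_s-Tf_{s-1}\quad(s>s_0).$$
Then $Tf=\mathbf Eg+\sum_{s\geq s_0}\Delta_s$. By (5) and (6) we have $\|\Delta_s\|_\infty\le\eta_s$, where $\eta_{s_0}=Cr^{-1/8}$ and $\eta_s=4(1-\varepsilon)^{s-1}$ for $s>s_0$. These numbers satisfy
$$\sum_{s\ge s_0}s\,\eta_s=O(r^{-1/8}\log r).$$
In particular $\rho(1+\sum_s\eta_s)\le1$ for large $r$. Let $G$ equal $g$ with probability $\rho$, equal $\Delta_s/\eta_s$ with probability $\rho\eta_s$ for each $s\geq s_0$, and equal 0 otherwise. Then $G$ has values in $[-1,1]$, and $\mathbf EG=\rho Tf$.

As $f$ varies, $\Delta_s/\eta_s$ ranges over $2^{O(rs)}$ functions. Let $\nu_s$ be the uniform distribution on them. Let $\mu_r$ be the mixture that gives weight $\frac14$ to $\mu'$, weight $\frac14$ to the zero function, and weight $2^{-(s-s_0)-2}$ to $\nu_s$. By convexity of relative entropy,
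$$\mathrm{KL}(G\|\mu_r)\le O(r)+\sum_{s\ge s_0}\eta_s\cdot O(rs)=O(r).\qquad∎$$

**Proof of Theorem 3:** Let $S$ be reliably shattered in the presence of unreliable gates and edges. Fix suitable weights for every $F:S\to\{\pm1\}$, and then choose $F$ uniformly at random. Given $F$, draw for each gate $v$, independently, the random function $G_v$ of Theorem 5. Let $r_v$ be the fan-in of $v$, and let $\mathbf G=(G_v)_v$.

The mutual information $I(F;\mathbf G)$ is at most the expected relative entropy of the conditional law of $\mathbf G$ with respect to any fixed distribution. We use the product of the $\mu_{r_v}$ and obtain
$$I(F;\mathbf G)\le\sum_vO(r_v)=O(w).$$

From $\mathbf G$ alone one can guess $F(x)$. Evaluate the gates in topological order on input $x$. If the predecessors of $v$ have the values $y$, let $v$ output a random sign with mean $G_v(y)$. For fixed $F$ and $x$, the function $G_v$ is independent of all earlier gate outputs. Given these outputs, the output of $v$ therefore has mean $\rho\,Tf_v(y)$, where $f_v$ is the threshold function of $v$. This is exactly its conditional law in the unreliable net.

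Hence the guess is wrong with probability at most $\delta$. By Fano's inequality, each $F(x)$ has conditional entropy at most $H(\delta)$ given $\mathbf G$. It follows that
$$(1-H(\delta))\,|S|\le I(F;\mathbf G)=O(w).\qquad∎$$
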